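# An Elementary Proof of the Leverage-Based Sampling Guarantee for Low-Rank Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical polyadic decomposition of a tensor is usually fitted through tall least squares problems with Khatri-Rao structure. Larsen and Kolda showed that, for a $(d+1)$-way tensor, rank $r$, and small $\epsilon$, sampling $O(r^d/\epsilon)$ rows by products of leverage scores solves such a problem to relative accuracy $\epsilon$. Existing proofs rest on a matrix concentration theorem. We give a short, self-contained proof from the spectral theorem, monotonicity of eigenvalues, and Markov's inequality. The key step is a comparison for rank-one updates, which yields a scalar recursion for the lower spectrum of the sampled Gram matrix. We also settle the constant $c$ in the term $c\,r^d/(\delta\epsilon)$ of the sample size, where $\delta$ is the failure probability. The original theorem prints $c=1$, while its proof and its authors' later revision give $c=4$. We prove the theorem for every $c>1$ and show that it is false for $c=1$.

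## 1. Introduction

The canonical polyadic (CP) decomposition approximates a tensor by a sum of $r$ outer products. Alternating least squares fits one factor matrix at a time, and on large tensors each update can be accelerated by keeping only a random subset of the equations. Larsen and Kolda [8] analyzed a sampling rule that needs only the leverage scores of the current factor matrices. This paper gives a simpler proof of their main theorem [8, Theorem 8].

### 1.1. The sketched CP least squares problem

One update for a $(d+1)$-way tensor solves

$$
\mathcal R^2=\min_{B\in\mathbb R^{n\times r}}\|ZB^\top-X^\top\|_F^2,
\qquad Z=A_d\odot\cdots\odot A_1\in\mathbb R^{N\times r}. \tag{1}
$$

Here $A_k\in\mathbb R^{n_k\times r}$ are the fixed factor matrices, $N=\prod_k n_k$, and $X\in\mathbb R^{n\times N}$ is an unfolding of the tensor. As in [8], the matrices $Z,A_1,\dots,A_d$ have rank $r$. A row sampling matrix $\Omega\in\mathbb R^{s\times N}$ replaces (1) by

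$$
\min_{B\in\mathbb R^{n\times r}}\|\Omega ZB^\top-\Omega X^\top\|_F^2. \tag{2}
$$

We call $\Omega$ *$\epsilon$-accurate* if (2) has a unique minimizer $\tilde B_*$ and

$$\|Z\tilde B_*^\top-X^\top\|_F^2\le(1+\epsilon)\mathcal R^2.$$

The theorem asserts that sampling by products of leverage scores is $\epsilon$-accurate with probability at least $1-\delta$ when

$$
s\ge r^d\max\Big\{C\log\frac r\delta,\ \frac{c}{\delta\epsilon}\Big\},
\qquad C=\frac{144}{(1-1/\sqrt2)^2}. \tag{3}
$$

The constant $c$ needs comment. It is printed as $1$ in [8]. However, the proof there spends failure probability $\delta/2$ on a lemma that already carries a factor $2$, so it supports $c=4$. The same authors' revised statement [9, Theorem 3.12] has $c=4$. We prove (3) with $c=2$ and the printed $C$, and with any $c>1$ after enlarging $C$. No choice of $C$ makes it true with $c=1$.

### 1.2. Related work

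Following Drineas, Mahoney, Muthukrishnan, and Sarlós [7], analyses of sketched least squares bound two quantities: the correlation between the sketched basis and the sketched residual, and the smallest singular value of the sketched basis. See also Wang [15]. The first bound is a variance calculation [6]. We keep this reduction, as well as the leverage score bound for Khatri-Rao products [3, 5], and prove both in a few lines.

The difficulty lies in the singular value bound. In [8] it is imported from a subspace embedding theorem [16]. The simplest treatment we know, [9], quotes the matrix Chernoff inequality instead. That inequality is derived by the matrix Laplace transform method together with the Golden-Thompson inequality [1] or Lieb's concavity theorem [13].

Other approaches to matrix concentration avoid those two theorems but need their own machinery. Mackey et al. [10] use matrix Stein pairs and a mean value trace inequality. Tropp [14] uses symmetrization and the matrix Khintchine inequality. Rank-one updates drive the barrier argument of Srivastava and Vershynin [12], under additional moment assumptions, and the leave-one-out analysis of ridge regression by Mourtada and Rosasco [11].

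The closest precedent for our argument is scalar. Arratia and Baxendale [2, Lemma 2.1] show that a nonnegative random variable $g$ with mean one and a $\mu$-bounded size-bias coupling satisfies

$$\Pr[g\le t-\mu]\le t\Pr[g\le t],$$

and they iterate this inequality to bound the tail. We borrow the recursion and its iteration from them. The obstacle for matrices is that removing a sample changes eigenvectors as well as eigenvalues. We overcome it by replacing the indicator of $g\le t$ with $(t-g)_+^2$, a test function familiar from scalar tail bounds [4]. We have not seen the resulting comparison (Lemma 3), or the matrix recursion it gives, elsewhere.

### 1.3. Our contributions

- We replace matrix concentration by one deterministic inequality and a scalar recursion; see Section 3. No matrix exponential, operator convexity, or symmetrization is needed.
- We deduce the sampling guarantee, first for general matrices and then for Khatri-Rao products; see Section 4. Sections 3 and 4 contain the entire proof and rely on none of the works cited above.
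- We show that the simplification loses nothing. The same calculation recovers the revised constants of [9] exactly (Appendix A), and the value $c=1$ is unattainable (Appendix B).

## 2. Background on leverage scores and sampling

Column $j$ of the Khatri-Rao product (KRP) $A_d\odot\cdots\odot A_1$ is the Kronecker product $A_d(:,j)\otimes\cdots\otimes A_1(:,j)$. We identify a row index $i\in[N]$ with its multi-index $(i_1,\dots,i_d)$, so that $Z(i,j)=\prod_kA_k(i_k,j)$.

**Definition 1 (Leverage scores).** If the columns of $U$ are an orthonormal basis for the range of $Z$, then $\ell_i(Z)=\|U(i,:)\|_2^2$. These numbers do not depend on the basis, and they sum to the rank of $Z$.

**Definition 2 (Weighted sampling).** For a probability distribution $p$ on $[N]$, we write $\Omega\sim\mathrm{RandSample}(s,p)$ if row $j$ of $\Omega$ is $e_{\xi_j}^\top/\sqrt{sp_{\xi_j}}$, where $\xi_1,\dots,\xi_s$ are independent draws from $p$.

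Let $t_+=\max\{t,0\}$. For a symmetric matrix $M$, the matrix $M_+$ has the same eigenvectors as $M$, with each eigenvalue $\lambda$ replaced by $\lambda_+$. Logarithms are natural.

## 3. Tools for bounding the smallest eigenvalue

This section makes no use of the KRP structure. We prove a deterministic comparison in Section 3.1 and average it over the samples in Section 3.2.

### 3.1. Comparing a rank-one update with a shift

**Lemma 3 (Rank-one comparison).** *If $M$ is symmetric and $\|v\|_2^2\le\mu$, then*

$$\|(M-vv^\top)_+\,v\|_2\ \ge\ \|(M-\mu I)_+\,v\|_2 .$$

*Proof.* Put $L=M-vv^\top$, and let $x$ be a unit eigenvector of $M$ with eigenvalue $\lambda$. We can write

$$L_+=\lambda_+I+D(L-\lambda I),$$

where $D$ multiplies an eigenvector of $L$ with eigenvalue $t$ by $(t_+-\lambda_+)/(t-\lambda)\in[0,1]$, or by $0$ if $t=\lambda$. In particular, $v^\top Dv\le\mu$. Since $(L-\lambda I)x=-(v^\top x)v$, we get

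$$v^\top L_+x=(\lambda_+-v^\top Dv)\,v^\top x .$$

The factor in parentheses is at least $\lambda-\mu$, so $|v^\top L_+x|\ge(\lambda-\mu)_+|v^\top x|$. Square this inequality and sum over an orthonormal eigenbasis of $M$. ∎

### 3.2. A recursion for the lower spectrum

**Lemma 4.** *Let $v_1,\dots,v_s\in\mathbb R^r$ be independent, with $\mathbb E\,v_jv_j^\top=I/s$ and $\|v_j\|_2^2\le\mu$. Let $G=\sum_jv_jv_j^\top$. For every $\eta\in(0,1/3)$,*

$$\Pr[\lambda_{\min}(G)\le1-3\eta]\le\frac r{\eta^2}\,e^{-\eta^2/\mu}.$$

*Proof.* Let $\lambda_1,\dots,\lambda_r\ge0$ be the eigenvalues of $G$, and define the nondecreasing function

$$F(t)=\mathbb E\sum_{i=1}^r(t-\lambda_i)_+^2=\mathbb E\|(tI-G)_+\|_F^2 .$$

Put $G_j=G-v_jv_j^\top$. For every real $t$,

$$
\begin{aligned}
tF(t)\ \ge\ \mathbb E\sum_i\lambda_i(t-\lambda_i)_+^2
&=\sum_j\mathbb E\|(tI-G)_+v_j\|_2^2\\
&\ge\sum_j\mathbb E\|((t-\mu)I-G_j)_+v_j\|_2^2\\
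&=\frac1s\sum_j\mathbb E\|((t-\mu)I-G_j)_+\|_F^2\ \ge\ F(t-\mu).
\end{aligned}\tag{4}
$$

The first equality expands the first factor in $\operatorname{tr}[G(tI-G)_+^2]$. The second line is Lemma 3 with $M=tI-G_j$. The third line uses the independence of $v_j$ and $G_j$, and then the fact that the ordered eigenvalues of $G_j$ are at most those of $G$.

Starting at $t=1-\eta$, apply (4) a total of $k=\lfloor\eta/\mu\rfloor$ times:

$$F(1-2\eta)\le F(1-\eta-k\mu)\le(1-\eta)^kF(1-\eta)\le r(1-\eta)^{k+2}\le re^{-\eta^2/\mu}.$$

If $\lambda_{\min}(G)\le1-3\eta$, then $\sum_i(1-2\eta-\lambda_i)_+^2\ge\eta^2$. Markov's inequality finishes the proof. ∎

## 4. Leverage score sampling for least squares problems

Section 4.1 treats any distribution that dominates a multiple of the leverage scores, which is the setting of [8, Theorem 6]. Section 4.2 specializes to KRP matrices.

### 4.1. Sampling for general matrices

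**Theorem 5.** *Let $Z\in\mathbb R^{N\times r}$ be any matrix of rank $r$, and let $X\in\mathbb R^{n\times N}$. Let $p$ be a distribution with $p_i\ge\beta\ell_i(Z)/r$ for all $i$, where $\beta\in(0,1]$. Let $\Omega\sim\mathrm{RandSample}(s,p)$ and $\mu=r/(\beta s)$. For all $\epsilon\in(0,1)$ and $\eta\in(0,1/3)$,*

$$
\Pr[\Omega\text{ is not }\epsilon\text{-accurate}]\le\frac r{\eta^2}\,e^{-\eta^2/\mu}+\frac{\mu}{(1-3\eta)^2\epsilon}. \tag{5}
$$

*In particular, this probability is at most $\delta$ if $r/\delta\ge2$ and $s\ge(r/\beta)\max\{C\log(r/\delta),\,2/(\delta\epsilon)\}$, with $C$ as in (3).*

*Proof.* Let $U$ be an orthonormal basis for the range of $Z$. Let $B_*$ solve the full problem and put $R=X^\top-ZB_*^\top$, so that $U^\top R=0$ and $\|R\|_F=\mathcal R$.

Denote the rows of $\Omega U$ and $\Omega R$ by $v_j^\top$ and $y_j^\top$. Since $U(i,:)=0$ whenever $p_i=0$, Definition 2 gives

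$$
\mathbb E\,v_jv_j^\top=\frac Is,\qquad \|v_j\|_2^2\le\mu,\qquad
\mathbb E\,v_jy_j^\top=\frac{U^\top R}s=0,\qquad \mathbb E\|y_j\|_2^2\le\frac{\mathcal R^2}s .
$$

Change variables by $Z(B-B_*)^\top=UY$. The full objective becomes $\mathcal R^2+\|Y\|_F^2$. The sketched objective becomes $\|\Omega UY-\Omega R\|_F^2$, with normal equations

$$GY=H,\qquad G=\sum_jv_jv_j^\top,\qquad H=\sum_jv_jy_j^\top .$$

Hence $\Omega$ is $\epsilon$-accurate whenever

$$\lambda_{\min}(G)>1-3\eta\qquad\text{and}\qquad\|H\|_F^2\le(1-3\eta)^2\epsilon\mathcal R^2 .$$

The summands of $H$ are independent and centered, so

$$\mathbb E\|H\|_F^2=\sum_j\mathbb E\big[\|v_j\|_2^2\|y_j\|_2^2\big]\le\mu\mathcal R^2.$$

Lemma 4 and Markov's inequality now give (5). (If $\mathcal R=0$, then $H=0$ and the second condition always holds.)

For the last claim, take $\eta=1/12$. The second term of (5) is at most $8\delta/9$. Since $C/144=6+4\sqrt2>11.5$, the first is at most

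$$144\,r(\delta/r)^{11.5}\le144\cdot2^{-10.5}\,\delta<\delta/9 .\qquad∎$$

### 4.2. Sampling for KRP matrices and main theorem

**Lemma 6 (KRP leverage scores [3, 5]).** *If $Z=A_d\odot\cdots\odot A_1$, then $\ell_i(Z)\le\prod_k\ell_{i_k}(A_k)$ for all $i$.*

*Proof.* Let $Q_k$ be an orthonormal basis for the range of $A_k$. Then $Q=Q_d\otimes\cdots\otimes Q_1$ has orthonormal columns, and its range contains every column of $Z$. The score $\ell_i$ is the squared length of the projection of $e_i$ onto the range, so it can only grow when the range is enlarged. Thus $\ell_i(Z)\le\|Q(i,:)\|_2^2=\prod_k\|Q_k(i_k,:)\|_2^2$. ∎

**Theorem 7 (Main theorem).** *In problem (1), let*

$$p_i=r^{-d}\prod_{k=1}^d\ell_{i_k}(A_k)\qquad\text{and}\qquad\Omega\sim\mathrm{RandSample}(s,p).$$

*Let $\epsilon,\delta\in(0,1)$ and $C=144/(1-1/\sqrt2)^2$. If*

$$s\ge r^d\max\{C\log(r/\delta),\ 2/(\delta\epsilon)\},$$

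*then with probability at least $1-\delta$ the minimizer $\tilde B_*$ of (2) is unique and satisfies*

$$\|Z\tilde B_*^\top-X^\top\|_F^2\le(1+\epsilon)\min_B\|ZB^\top-X^\top\|_F^2 .$$

*The constant $2$ may be replaced by any $c>1$ if $C$ is replaced by a constant $C_c$ depending only on $c$.*

*Proof.* The leverage scores of each factor sum to $r$, so $p$ is a distribution. By Lemma 6, Theorem 5 applies with $\beta=r^{1-d}$.

Suppose $r\ge2$. Then $r/\delta\ge2$, and the first claim follows. Given $c>1$, choose $\eta$ so small that $\gamma=1/(c(1-3\eta)^2)<1$. For $C_c\ge\eta^{-2}$, the right side of (5) is at most $(\eta^{-2}2^{1-\eta^2C_c}+\gamma)\delta$. This is at most $\delta$ once $C_c$ is large enough.

Suppose $r=1$. Then $p_i\ge\ell_i(Z)$ and both sides sum to one, so they are equal. Thus $G=1$ for every sample, and the first term of (5) can be dropped. The second term is bounded as before. ∎

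## 5. Conclusions

The guarantee for leverage-based CP sampling follows from a variance calculation and the recursion $F(t-\mu)\le tF(t)$. Lemma 3 handles the noncommutativity that is usually left to a matrix concentration theorem.

One question about constants remains. The counterexample in Appendix B has $\epsilon=0.9$ and exceeds the allowed failure probability only by a term of order $\delta^2$. We have not determined the range of smaller $\epsilon$ for which $c=1$ is valid.

## Appendix A. Recovering the revised constants

Integrating (4), instead of iterating it, gives sharper constants. The calculation parallels [2, Proposition 4.1].

For $\theta>0$, put $\Phi(\theta)=\mathbb E\sum_ie^{-\theta\lambda_i}$. By (4),

$$\mathbb E\sum_i\lambda_i(t-\lambda_i)_+^2\ge F(t-\mu).$$

Multiply by $e^{-\theta t}$ and integrate, using $\int_{\mathbb R}(t-\lambda)_+^2e^{-\theta t}\,dt=2\theta^{-3}e^{-\theta\lambda}$. The result is $-\Phi'(\theta)\ge e^{-\theta\mu}\Phi(\theta)$. Since $\Phi(0)=r$,

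$$\Phi(\theta)\le r\exp\big(-(1-e^{-\theta\mu})/\mu\big).$$

For $\alpha\in(0,1)$, Markov's inequality at $\theta=\mu^{-1}\log(1/\alpha)$ gives

$$\Pr[\lambda_{\min}(G)\le\alpha]\le re^{-\psi(\alpha)/\mu},\qquad\psi(\alpha)=1-\alpha+\alpha\log\alpha .$$

The proof of Theorem 5 therefore bounds the failure probability by $re^{-\psi(\alpha)/\mu}+\mu/(\alpha^2\epsilon)$. At $\alpha=1/\sqrt2$, each term is at most $\delta/2$ when

$$s\ge\frac r\beta\max\Big\{C'\log\frac{2r}\delta,\ \frac4{\delta\epsilon}\Big\},\qquad C'=\frac1{\psi(1/\sqrt2)}\approx20.908 .$$

This is [9, Theorem 3.12], for all $r\ge1$ and $\epsilon,\delta\in(0,1)$.

## Appendix B. Counterexample to the constant $c=1$

**Proposition 8.** *Fix $d\ge1$, any $C>0$, and $\epsilon=0.9$. There are $\delta\in(0,1)$ and an instance of (1) for which $s=r^d\max\{C\log(r/\delta),1/(\delta\epsilon)\}$ is an integer and, with $p$ as in Theorem 7, the sketched solution has squared residual above $(1+\epsilon)\mathcal R^2$ with probability greater than $\delta$.*

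The idea is to place the whole residual on two rarely sampled rows. This makes Markov's inequality nearly tight, and the fluctuations of the Gram matrix then push the failure probability just past $\delta$.

*Proof.* For a large integer $m$, set

$$\delta=\frac1{\epsilon m},\qquad r=m^6,\qquad\nu=\delta(1+0.8\,\delta),\qquad q=\frac\nu{mr}.$$

Then $m\ge C\log(r/\delta)$, so $s=mr^d$. All $O(\cdot)$ terms refer to $m\to\infty$.

*The instance.* Choose $a,b>0$ with

$$a^2=\frac{1-qr}{1-q}=1+O(\delta^2),\qquad b^2=\frac{r-1}{1-q}=r(1+O(\delta^2)).$$

Take $2r$ vectors $w_i\in\mathbb R^r$ with weights $\pi_i$:

- two *marked* vectors, both equal to $\sqrt r\,e_1$, each of weight $q/2$;
- the vectors $ae_1\pm be_h$ for $h=2,\dots,r$, each of weight $(1-q)/(2r-2)$.

Then $\|w_i\|_2^2=r$ and $\sum_i\pi_iw_iw_i^\top=I$. So the matrix $A_1$ with rows $\sqrt{\pi_i}\,w_i^\top$ has orthonormal columns and leverage scores $r\pi_i$.

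For $k\ge2$, let $A_k$ be the $r\times r$ matrix with rows $(1,\dots,1),\tau e_2^\top,\dots,\tau e_r^\top$. For $\tau\ne0$ it is invertible, so $p_i=\pi_{i_1}r^{1-d}$, independently of $\tau$.

Call row $i$ of $Z$ marked if $i_1$ is marked and $i_2=\dots=i_d=1$. Let $n=1$, and let $X$ equal $1/\sqrt2$ on one marked row, $-1/\sqrt2$ on the other, and zero elsewhere.

We keep this $p$ and analyze $\tau=0$. This suffices because there are finitely many possible samples, and a strict violation by a full-rank sketch persists for all small $\tau\neq0$.

At $\tau=0$, the matrix $Z$ is $A_1$ padded with zero rows, and $Z^\top X^\top=0$. A candidate solution $y\in\mathbb R^r$ has squared residual $1+\|y\|_2^2$, so it violates the bound exactly when $\|y\|_2^2>\epsilon$. After the sketched system is multiplied by $\sqrt{mr}$, its nonzero rows are the sampled $w_i^\top$. Its right side is $\pm q^{-1/2}$ on marked rows and zero elsewhere.

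*The sketched solution.* For $j\in\{1,2\}$, let $E_j$ be the event that one marked row is drawn exactly $j$ times and the other is never drawn. Each draw is marked with probability $\nu/s$, so

$$\Pr[E_1]=\nu-\nu^2+O(\delta^3),\qquad\Pr[E_2]=\nu^2/4+O(\delta^3).$$

Condition on $E_j$. Let $K_h$ count the draws of $ae_1\pm be_h$, and let $S_h$ be the sum of their signs. The normal equations are

$$
\Big(jr+a^2\sum_hK_h\Big)y_1+ab\sum_hS_hy_h=\pm j\sqrt{r/q},\qquad abS_hy_1+b^2K_hy_h=0\quad(h\ge2).
$$

If every $K_h$ is positive, they have a unique solution, and elimination gives

$$
\|y\|_2^2=\frac{j^2r}{q\Delta^2}\Big(1+\frac{a^2}{b^2}\sum_h\frac{S_h^2}{K_h^2}\Big),
\qquad\Delta=jr+a^2\sum_h\Big(K_h-\frac{S_h^2}{K_h}\Big)\ge jr. \tag{6}
$$

*Estimating the sums.* Each $K_h$ is binomial with mean $m(1+O(1/r))$, so all are positive except with probability at most $re^{-m/2}$. Their sum is also binomial. By Chebyshev's inequality, $\sum_hK_h=mr(1+O(\delta^2))$ except with probability $O(\delta^3)$.

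Given the counts, the $S_h$ are independent, with $\mathbb E S_h^2=K_h$ and $\operatorname{Var}(S_h^2)\le2K_h^2$. Hence each of $\sum_hS_h^2/K_h$ and $\sum_hS_h^2/K_h^2$ lies within $\delta^2r$ of its mean, except with probability at most $2/(\delta^4r)=O(\delta^2)$. These means are $r-1$ and $\sum_h1/K_h\ge(r-1)^2/\sum_hK_h$, respectively.

With conditional probability $1-O(\delta^2)$, we therefore have $\Delta=r(m+j-1)(1+O(\delta^2))$, and (6) yields

$$\|y\|_2^2\ge\frac{j^2m}{\nu(m+j-1)^2}\Big(1+\frac1m-O(\delta^2)\Big).$$

For $j=1$, the right side is

$$\epsilon\,\frac{1+0.9\,\delta-O(\delta^2)}{1+0.8\,\delta},$$

which exceeds $\epsilon$ for large $m$. For $j=2$, it tends to $4\epsilon$. The failure probability is thus at least

$$\Big(\nu-\tfrac34\nu^2-O(\delta^3)\Big)\big(1-O(\delta^2)\big)=\delta+0.05\,\delta^2-O(\delta^3),$$

which exceeds $\delta$ for large $m$. ∎
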